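# How Much of Its Own Gradient Can Sharpness-Aware Minimization Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-Aware Minimization (SAM) omits one term from the gradient of its objective: the derivative of the perturbation. We restore a fraction $\alpha$ of this term and study the motion along a manifold of minimizers. A fraction comparable to the learning rate $\eta$ already changes what is minimized. The cycle through which SAM decreases the top Hessian eigenvalue $\lambda_1$ loses stability at $\alpha^*=\eta\lambda_1^2/(2(\lambda_1-\lambda_M))$, where $\lambda_M$ is the smallest nonzero eigenvalue. In an explicit range above this threshold, another cycle descends a mixture of the two eigenvalues, with weight $\sqrt{\alpha^*/\alpha}$ on $\lambda_1$. Once $\alpha/\eta$ exceeds a squared logarithm, slightly perturbed iterates follow the gradient flow of $\lambda_M$ from almost every initialization. This covers exact gradient descent on SAM's objective, and it holds for every fixed number of ascent steps. On two-layer linear networks, the resulting flow sends the sharpness to infinity.

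## 1 Introduction

SAM (Foret et al., 2021) is derived from the worst-direction loss $L^{\rm Max}_\rho(x)=\max_{|v|\le1}L(x+\rho v)$ by two approximations. The worst direction is replaced by the normalized gradient, and that direction is then held fixed during differentiation. The second approximation was introduced to save computation. Yet Foret et al. found that undoing it made performance worse, and they left this unexplained.

Wen, Ma and Li (2022) showed that the two approximations pull in different directions. The approximate minimizers of the ascent-direction loss $L^{\rm Asc}_\rho(x)=L(x+\rho\nabla L/|\nabla L|)$ minimize the *smallest* nonzero Hessian eigenvalue, while the iterates of SAM decrease the *largest*. SAM therefore seems to depend on getting its own gradient wrong. We ask how wrong that gradient has to be, and whether a stronger inner maximizer removes the dependence.

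Fix a number $k\ge1$ of ascent steps, each of which solves the linearized inner problem:
$$n_0=0,\qquad h_j=\nabla L(x+\rho n_j),\qquad n_{j+1}=h_j/|h_j|,\qquad L^{(k)}_\rho(x)=L(x+\rho n_k(x)).\tag{1}$$
We study the iteration
$$x(t+1)=\Psi(x(t))+\xi_t,\qquad \Psi(x)=x-\eta\big(h_k+\alpha\rho\,(\partial n_k)^\top h_k\big).\tag{2}$$
Here $\alpha\in[0,1]$, and the $\xi_t$ are independent and uniform on a ball of very small radius $\sigma\ge0$. Without noise, $(k,\alpha)=(1,0)$ is SAM, and $\alpha=1$ is gradient descent on $L^{(k)}_\rho$. Note that $L^{(1)}_\rho=L^{\rm Asc}_\rho$.

| Restored fraction | Direction of $\nabla L$ | Drift along the minimizers | Result |
|---|---|---|---|
| $\alpha<\alpha^*$ | $\pm v_1$ | $-\frac12\nabla\lambda_1$ | Thm 5.1 |
| $\alpha=\alpha^*/\omega^2$, under (5) | $\pm\sqrt\omega\,v_1+\sqrt{1-\omega}\,v_M$ | $-\frac12(\omega\nabla\lambda_1+(1-\omega)\nabla\lambda_M)$ | Thm 5.2 |
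| $\eta\ln^2(1/\sigma)\ll\alpha\le1$ | $v_M$ | $-\frac12\nabla\lambda_M$ | Thm 4.2 |

*Table 1: Three regimes for $k=1$. The first two results start near the stated cycle. The third starts from almost every point attracted to the minimizers.*

Our contributions are as follows.

1. For every $k$, and every $\alpha$ from roughly $\eta$ up to $1$, the iterates follow the gradient flow of $\lambda_M$ (Theorem 4.2). On linear networks the sharpness diverges along this flow (Corollary 4.3).
2. For every $k$, we find the exact value of $\alpha/\eta$ at which alignment with the top eigenvector becomes unstable (Theorem 5.1).
3. For $k=1$, we identify an intermediate regime and give its regularizer in closed form (Theorem 5.2).

The reason is that the omitted term is singular. It has size $\rho^2/|\nabla L|$, and it turns the gradient toward the direction in which ascent does the least damage. SAM operates at $|\nabla L|=\Theta(\eta\rho)$, where this term can exceed the retained one by a factor of $1/\eta$.

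## 2 Related Works

**Dynamics of SAM.** Bartlett, Long and Bousquet (2022) and Wen, Ma and Li (2022) found the two-cycle along the top eigenvector and the drift it produces. Later work treats normalization (Dai et al., 2023), large learning rates (Agarwala and Dauphin, 2023; Long and Bartlett, 2023), stochastic approximations (Luo et al., 2025), and failure to converge at a fixed radius (Si and Yun, 2023; Adly and Le, 2026). These analyses hold the perturbation fixed during differentiation.

**More faithful versions of SAM.** Tiwary and Aananth (2024) report that extra ascent steps can give sharper solutions. Chen and Zhou (2026) interpret the direction SAM takes in a single step, and Dauphin et al. (2024) compare SAM with gradient-norm penalties. We know of no earlier limiting flow or threshold for $\alpha>0$. Our main result is a weight-space form of *gradient masking*, in which training defeats an attack without becoming robust (Tramèr et al., 2018).

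**Comparison with Wen, Ma and Li (2022).** Their theorem on $L^{\rm Asc}_\rho$ describes its approximate minimizers, and a four-dimensional experiment suggests that gradient descent finds them. The theorem does not imply this, since $L^{\rm Asc}_\rho$ has an unbounded gradient next to the manifold. The case $k=\alpha=1$ of Theorem 4.2 proves the behavior seen in their experiment for general losses, with small noise. Their dynamical theorem concerns $(k,\alpha)=(1,0)$.

**Techniques.** We follow Li, Wang and Arora (2022) and Arora, Li and Panigrahi (2022) in tracking the projection of the iterate onto the manifold. After rescaling, our objective resembles a scale-invariant loss with weight decay. For such losses, norm growth was studied by Arora, Li and Lyu (2019), and the edge of stability (Cohen et al., 2021) by Lyu, Li and Arora (2022). The feedback in Appendix B.2 is the self-stabilization of Damian, Nichani and Lee (2023). Lemma A.4 adapts the two-trajectory argument of Jin et al. (2017). Iterating normalized gradients as a power method appears in Miyato et al. (2019).

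## 3 Notations and Assumptions

We use the setting of Wen, Ma and Li, in codimension at least two.

**Assumption 3.1.** The loss $L:\mathbb R^D\to\mathbb R$ is $C^4$. The set $\Gamma$ is a $C^2$ submanifold of codimension $M\ge2$ that consists of local minimizers, and $\nabla^2L$ has rank $M$ on $\Gamma$.

For $p\in\Gamma$, let $\lambda_1\ge\dots\ge\lambda_M>0$ be the nonzero eigenvalues of $\nabla^2L(p)$, with unit eigenvectors $v_i$. Let $P_p$ be the orthogonal projection onto the tangent space $\ker\nabla^2L(p)$. A simple eigenvalue satisfies $\nabla\lambda_i=\nabla^3L[v_i,v_i]$.

Let $\phi(x,t)$ be the gradient flow of $L$, let $\Phi(x)$ be its limit, and let $U$ be the set of points whose limit exists and lies in $\Gamma$. We use the following facts (Li, Wang and Arora, 2022, Lemmas 4.3 and C.2; Arora, Li and Panigrahi, 2022, Lemmas B.6 and B.15).

- The set $U$ is open, $\Phi$ is $C^2$ on $U$, and $\partial\Phi\,\nabla L=0$.
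- For $p\in\Gamma$, we have $\partial\Phi(p)=P_p$.
- Near any compact subset of $\Gamma$, we have $|x-\Phi(x)|=O(|\nabla L(x)|)$.

Throughout, $0<\eta,\rho\le\frac12$ and $0\le\sigma\le\eta\rho^3$. Constants, including the meaning of "sufficiently small", may depend on $L$, $k$ and the limiting trajectory. They may also depend on $x(0)$ in Section 4 and on $\kappa=\alpha/\eta$ in Section 5. They have no other dependence on $\eta,\rho,\alpha,\sigma$.

## 4 Implicit Bias When the Omitted Term Is Restored

### 4.1 The Iterates Decrease the Smallest Nonzero Eigenvalue

Call $x\in U\setminus\Gamma$ *regular* if $\lambda_M$ is simple at $\Phi(x)$ and the angle between $\nabla L(\phi(x,t))$ and the line through $v_M(\Phi(x))$ tends to zero.

**Lemma 4.1.** Almost every $x\in U$ for which $\lambda_M(\Phi(x))$ is simple is regular.

The limiting flow is
$$\dot X=-\tfrac12P_X\nabla\lambda_M(X),\qquad X(0)=\Phi(x(0)).\tag{3}$$
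Define
$$\varepsilon=\sqrt{\eta/\alpha},\qquad \delta=\big(\varepsilon\ln(1/\sigma)\big)^{1/3},\qquad s^*=\lambda_1\Big(\frac{\lambda_1}{\lambda_M}\Big)^{k-1}\sqrt{\frac{\lambda_1-\lambda_M}{2}}.$$

**Theorem 4.2 (Main).** Let $k\ge1$ and let $x(0)$ be regular. Suppose (3) has a solution on $[0,T]$ along which $\lambda_M$ is simple. Let $\alpha\in(0,1]$ and $\sigma>0$, with $\delta$ and $\rho/\varepsilon$ sufficiently small. Then with probability $1-O(\sigma)$, the following hold for all $t$ with $C\eta^{-1}\ln\frac1{\eta\rho}\le t\le T/(\eta\rho^2)$.

1. $|x(t)-X(\eta\rho^2t)|=O(\delta)$.
2. The gradient $\nabla L(x(t))$ and the perturbation $n_k(x(t))$ make angles $O(\delta)$ with the line through $v_M$.
3. $|\nabla L(x(t))|=(s^*+O(\delta))\,\rho\sqrt{\alpha\eta}$.
4. If $\alpha=1$, the largest eigenvalue of $\nabla^2L^{(k)}_\rho(x(t))$ is $(2+O(\delta))/\eta$.

Here $v_M$ and $s^*$ are evaluated at $\Phi(x(t))$.

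The hypotheses hold when $\alpha\gg\eta\ln^2(1/\sigma)$ and $\rho^2\ll\eta$. For the exact gradient, the noise can be as small as $\exp(-o(\eta^{-1/2}))$. By part 4, gradient descent on SAM's objective reaches the edge of stability however small the learning rate is.

Parts 2 and 3 and a Taylor expansion give, along the trajectory,
$$L^{(k)}_\rho-L=\tfrac12\rho^2(\lambda_M+O(\delta)),\qquad L^{\rm Max}_\rho-L=\tfrac12\rho^2(\lambda_1+O(\delta)).$$
Near $\Gamma$, the recursion (1) is the power method, so for large $k$ these two quantities nearly agree at a typical point. Training keeps the iterate among the exceptional points where the power method fails.

### 4.2 Sharpness Diverges on Linear Networks

**Corollary 4.3.** Let $L(W_1,W_2)=\frac12\|W_2W_1-I\|_F^2$ on pairs of $d\times d$ matrices, with $d\ge2$ and $\Gamma=\{W_2W_1=I\}$. For almost every $x(0)\in U$, Theorem 4.2 applies for every $k$ and every $T$. Along its limiting flow, $\lambda_1$ is strictly increasing, and as $\tau\to\infty$,
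$$\lambda_1(X(\tau))\sim4\sqrt\tau,\qquad\lambda_M(X(\tau))\sim1/\sqrt\tau.$$

So the sharpness that the objective measures tends to zero, while the sharpness it was meant to measure tends to infinity.

### 4.3 Analysis Overview for Theorem 4.2

This subsection is informal; the proof is in Appendix B. Write $x=p+\rho\sqrt{\alpha\eta}\,\zeta$ with $p\in\Gamma$, and let $A=\nabla^2L(p)$. In the variable $\zeta$, the update is a unit gradient step on the scale-invariant function
$$R(\zeta)=\frac{\zeta^\top A^{2k+1}\zeta}{2\,\zeta^\top A^{2k}\zeta},$$
together with an inward pull of size $\varepsilon$. The function $R$ is minimized along $v_M$, where its curvature is proportional to $|A\zeta|^{-2}$.

The inward pull shrinks $|A\zeta|$ until it reaches $s^*$, where the step becomes unstable. An oscillation then grows and, by scale invariance, pushes the iterate outward. Because the pull is weak, a small oscillation balances it. The perturbation therefore stays near $v_M$, and the third-order term of the update moves $p$ along $-\nabla\lambda_M$.

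The noise ensures that the oscillation starts before the iterate reaches the singularity at $\zeta=0$. Without noise, part 3 fails for a quadratic loss initialized on the line through $v_M$, since that line is invariant and the omitted term vanishes on it.

## 5 Implicit Bias When the Restored Fraction Is Proportional to the Learning Rate

Let $\alpha=\kappa\eta$ with $\kappa\ge0$ fixed, and put $\zeta(x)=(x-\Phi(x))/(\eta\rho)$. Spectral quantities are evaluated at $\Phi(x)$.

### 5.1 Alignment with the Top Eigenvector Has a Sharp Threshold

To leading order, SAM's two-cycle is $\zeta=\pm\lambda_1v_1/2$. Let $\operatorname{err}(x)=\min_\pm|\zeta(x)\pm\lambda_1v_1/2|$ be the distance from it. Where $\lambda_1$ is simple, define
$$\kappa^*=\min_{2\le i\le M}\frac{\lambda_1^{k+1}}{2\lambda_i^{k-1}(\lambda_1-\lambda_i)}.\tag{4}$$
For $k=1$ this is $\lambda_1^2/(2(\lambda_1-\lambda_M))$.

**Theorem 5.1.** In each case below, there is a constant $c>0$ for which the statement holds.

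1. Let $X$ solve $\dot X=-\frac12P_X\nabla\lambda_1$ on $[0,T]$, with $\lambda_1$ simple and $\kappa<\kappa^*$ along $X$. Let $\eta$ and $\rho/\eta$ be sufficiently small. If $\Phi(x(0))=X(0)$ and $\operatorname{err}(x(0))\le c$, then $|x(t)-X(\eta\rho^2t)|=O(\eta)$ for all $t\le T/(\eta\rho^2)$.
2. Let $\lambda_1$ be simple at $p\in\Gamma$, with $\kappa>\kappa^*(p)$. Let $\sigma>0$, with $\eta$ and $\rho\ln(1/\sigma)$ sufficiently small. If $\Phi(x(0))=p$, then with probability $1-O(\sigma^2)$ there is $t=O(\ln(1/\sigma))$ with $\operatorname{err}(x(t))>c$.

### 5.2 Above the Threshold, a New Regularizer Appears

Let $k=1$. Put $\omega=\sqrt{\kappa^*/\kappa}$ and $\nu=\lambda_M^2/\lambda_1^2$, and consider the conditions
$$(3-\nu)\omega<1,\qquad5\nu(1-\omega)<4-3\omega.\tag{5}$$
They hold, for example, whenever $\kappa\ge9\kappa^*$ and $\nu\le4/5$. Define
$$u_\pm=\kappa\omega(\lambda_1-\lambda_M)\big(\pm\sqrt\omega\,v_1+\sqrt{1-\omega}\,v_M\big).$$

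**Theorem 5.2.** Let $X$ solve
$$\dot X=-\tfrac12P_X\big(\omega\nabla\lambda_1+(1-\omega)\nabla\lambda_M\big)\tag{6}$$
on $[0,T]$. Suppose that $\lambda_1$ and $\lambda_M$ are simple and that (5) holds along $X$. Then there is $c>0$ such that the following holds for sufficiently small $\eta+\rho$. If $\Phi(x(0))=X(0)$ and $|\zeta(x(0))-\nabla^2L(X(0))^+u_+|\le c$, then
$$|x(t)-X(\eta\rho^2t)|=O(\eta+\rho)\qquad\text{for all }t\le T/(\eta\rho^2).$$

Here $A^+$ denotes the pseudoinverse. Although $\omega$ varies along $\Gamma$, the flow (6) is a gradient flow up to a change of time. Set
$$S_\kappa=e^z(\lambda_1+\kappa-\kappa z)-\kappa,\qquad z=\sqrt{2(\lambda_1-\lambda_M)/\kappa}.$$
Since $\nabla z=\nabla(\lambda_1-\lambda_M)/(\kappa z)$ and $\omega=\lambda_1/(\kappa z)$, we get
$$\nabla S_\kappa=e^z\big(\omega\nabla\lambda_1+(1-\omega)\nabla\lambda_M\big).$$
Moreover $S_\kappa\to\lambda_M$ as $\kappa\to\infty$, in agreement with Theorem 4.2. Theorems 5.1(1) and 5.2 allow $\sigma=0$.

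## 6 Conclusion

In the small-step limit, full-batch SAM minimizes sharpness because it does not differentiate its perturbation. Restoring a fraction of order $\eta$ of that derivative changes its bias. Restoring all of it can make the sharpness diverge, for any fixed number of ascent steps.

Three questions remain. The results of Section 5 start near a cycle, and they do not identify the dynamics when $\kappa>\kappa^*$ and (5) fails. We do not know whether the tracking statement of Theorem 4.2 holds without noise for almost every initialization. Finally, the experiment of Foret et al. used mini-batches and a fixed radius, so our results offer a mechanism for it without proving that this mechanism was responsible.

## Appendix A: Proof Setups

Let $K\subset\Gamma$ be the compact limiting trajectory, or the single point $p$ in Theorem 5.1(2). We work in a small fixed neighborhood of $K$, where the assumed strict inequalities hold uniformly. Unless stated otherwise,
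$$p=\Phi(x),\quad A=\nabla^2L(p),\quad r=|\nabla L(x)|,\quad H_j=\nabla^2L(x+\rho n_j),\quad Q_j=I-n_jn_j^\top.$$
A prime denotes the value at the next iterate $x'=\Psi(x)+\xi$. Differentiating (1) gives
$$\partial n_{j+1}=Q_{j+1}H_j(I+\rho\,\partial n_j)/|h_j|.\tag{7}$$

We use the discrete Gronwall inequality in the following form. If $V$ is bounded and Lipschitz, $\dot X=V(X)$, and $p_{t+1}=p_t+h(V(p_t)+e_t)$, then for $ht\le T$,
$$|p_t-X(ht)|=O\Big(|p_0-X(0)|+h+h\sum_{j<t}|e_j|\Big).$$

### A.1 The Rescaled Update

**Lemma A.1.** Fix $p\in\Gamma$ near $K$, and let $A=\nabla^2L(p)$. Put $N_j(\zeta)=A^j\zeta/|A^j\zeta|$ and $R=\frac12N_k^\top AN_k$. Let $\ell>0$ be such that $\iota=\rho+\ell/\rho$ is sufficiently small. On any set where $|\zeta|$ and $1/|A\zeta|$ are bounded, the point $x=p+\ell\zeta$ satisfies $n_j=N_j+O(\iota)$ and $h_j/\rho=AN_j+O(\iota)$ for $1\le j\le k$. Furthermore,
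$$\frac{\Psi(x)-p}{\ell}=\zeta-\frac{\eta\rho}{\ell}\big(AN_k+O(\iota)\big)-\frac{\alpha\eta\rho^2}{\ell^2}\big(\nabla R+O(\iota)\big),$$
with errors measured in $C^1$ with respect to $\zeta$. If $A\zeta=se$ for a unit eigenvector $e$ with eigenvalue $\mu>0$, then
$$\nabla^2R(\zeta)=B/s^2,\qquad B=A^2(A/\mu)^{2k-2}(A-\mu I).\tag{8}$$

*Proof.* In $C^2$ on bounded sets, $\nabla L(p+\ell\zeta)/\ell=A\zeta+O(\ell)$ and $\nabla L(p+\rho u)/\rho=Au+O(\rho)$. The first estimate gives the claim for $n_1$. Substituting $u=(\ell/\rho)\zeta+n_j$ in the second gives the claims for $h_j$ and $n_{j+1}$ by induction, in $C^2$. Insert these in (2), and use $\partial_x=\ell^{-1}\partial_\zeta$ and $(\partial N_k)^\top AN_k=\nabla R$.

For (8), write
$$R-\frac\mu2=\frac{\zeta^\top A^{2k}(A-\mu I)\zeta}{2|A^k\zeta|^2}.$$
When $A\zeta=se$, the numerator and its gradient vanish, and $|A^k\zeta|^2=\mu^{2k-2}s^2$. ∎

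### A.2 Motion Along the Manifold

**Lemma A.2.** Suppose $r>0$, $|h_j|\ge c(r+\rho)$ for $1\le j\le k$, and $r+\rho+|x'-x|$ is small. Then
$$p'-p=-\tfrac12\eta\rho^2P_p\nabla^3L(p)[n_k,n_k]+O\big(\eta\rho r+\eta\rho^3+\alpha\eta\rho(r+\rho)|n_{k+1}-n_k|+|x'-x|^2\big).$$

*Proof.* We have $p'-p=\partial\Phi(x)(x'-x)+O(|x'-x|^2)$. Expand $h_k$ around $x$, and use $\partial\Phi(x)\nabla L(x)=0$ and $\partial\Phi(x)\nabla^2L(x)=P_pA+O(r)=O(r)$. This gives the main term and the first two errors, which also absorb $\xi$.

It remains to bound the restored term. We have $\partial\Phi(x)H_0=O(|h_0|)$, and $\partial\Phi(x)H_j=O(r+\rho)=O(|h_j|)$ for $j\ge1$. Induction on (7) then gives $\partial\Phi(x)(\partial n_k)^\top=O(1)$. Finally, $(\partial n_k)^\top h_k=(\partial n_k)^\top Q_kh_k$ and $|Q_kh_k|\le|h_k|\,|n_{k+1}-n_k|$. ∎

### A.3 One Step Near an Eigenvector

Let $\mu$ be a positive eigenvalue that is simple on $K$. Choose its unit eigenvector $e$ so that $y=\langle\nabla L(x),e\rangle>0$, and let $\Pi$ project onto $\operatorname{ran}A\cap e^\perp$. Define
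$$w=\frac{\Pi\nabla L(x)}y,\quad\theta=|w|,\quad a=\eta\Big(1+\frac{\rho\mu}y\Big),\quad b=\frac{a\alpha\rho}y,\quad\beta=\frac y{y+\rho\mu}.$$
Since $\nabla L(x)=A(x-p)+O(r^2)$, we have $\nabla L(x)=y(e+w)+O(r^2)$. In particular, $r=\Theta(y)$ when $\theta\le1$.

Set $F_1=I$ and $F_{j+1}=\beta I+(1-\beta)AF_j/\mu$. Subtracting consecutive recursions gives
$$G:=F_k(F_{k+1}-F_k)=(1-\beta)^kF_k(A/\mu)^{k-1}(A/\mu-I).$$

**Lemma A.3.** Suppose $\theta,r,\rho$ are sufficiently small and $a+b=O(1)$. Then $n_j=e+O(\theta+r+\rho)$ for $1\le j\le k+1$, $|h_j|=\Theta(r+\rho)$ for $1\le j\le k$, and
$$|x'-x|=O\big(ya+yb(\theta+r+\rho)\big).$$
If $\tilde e$ is the continuation of $e$ to $p'$, then
$$\langle\nabla L(x'),\tilde e\rangle/y=1-a\mu+b\mu^2w^\top Gw+O\big(a\theta^2+b\theta^4+(a+b)(r+\rho)\big),\tag{9}$$
$$\Pi'\nabla L(x')/y=(I-aAF_{k+1}-bA^2G)w+O\big((a+b)(\theta^3+r+\rho)\big).\tag{10}$$

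*Proof.* Put $\hat h_j=h_j/(y+\rho\mu)$, $E_j=y\,\partial n_j$ and $f=E_k^\top\hat h_k$. Then $\Psi(x)-x=-y(a\hat h_k+bf)$. By Taylor expansion and (7), the following relations hold up to errors $O(r+\rho)$:
$$n_1=\frac{e+w}{|e+w|},\qquad\hat h_j=\beta(e+w)+(1-\beta)\frac{An_j}\mu,\qquad n_{j+1}=\frac{\hat h_j}{|\hat h_j|},$$
$$E_1=\frac{Q_1A}{|e+w|},\qquad E_{j+1}=\frac{Q_{j+1}A}{|\hat h_j|}\Big(\beta I+(1-\beta)\frac{E_j}\mu\Big).$$
All denominators are near $1$. So we may replace each quantity by the exact solution of this recursion, at a cost of $O(r+\rho)$. That solution is smooth in $w$ and in $\beta\in[0,1]$, with uniformly bounded derivatives.

By induction,
$$n_j=e+F_jw+O(\theta^2),\qquad\hat h_j=e+F_{j+1}w+O(\theta^2),\qquad E_j=\Pi AF_j+O(\theta).$$
Hence $f=E_k^\top Q_k\hat h_k=AGw+O(\theta^2)$.

The reflection $2ee^\top-I$ commutes with $A$ and sends $e+w$ to $e-w$. So the $e$-components of $\hat h_k$ and $f$ are even in $w$, and their $\Pi$-components are odd. This gives
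$$\langle e,\hat h_k\rangle=1+O(\theta^2),\qquad\Pi\hat h_k=F_{k+1}w+O(\theta^3),\qquad\Pi f=AGw+O(\theta^3).$$

At $\beta=0$, induction gives $E_jA^+(e+w)=0$. Then $f$ is orthogonal to $e/\mu+A^+w$, so $\langle e,f\rangle=-\mu w^\top Gw+O(\theta^4)$. For every $\beta$, both $\langle e,f\rangle$ and $w^\top Gw$ vanish to second order at $w=0$. The same formula therefore holds for general $\beta$ with an extra error $O(\beta\theta^2)$, and $b\beta\le a/\mu$.

Finally, $|\xi|\le\eta\rho^3=O(ya\rho^2)$ and $\nabla L(x')=\nabla L(x)+A(x'-x)+O(r|x'-x|)$. Moving the frame from $p$ to $p'$ adds another error $O(r|x'-x|)$. This yields (9) and (10). ∎

### A.4 Escape from an Unstable Region

**Lemma A.4.** Let $x_0$ be uniform on a ball of radius $\sigma>0$, and let $x_{j+1}=\Psi(x_j)+\xi_j$ with the $\xi_j$ fixed. Let $\gamma\in(0,1]$, let $m=\lceil9\ln(1/\sigma)/\gamma\rceil$, and let $\Pi_+\ne0$ be an orthogonal projection. Let $\mathcal E$ be a measurable set of starting points. Suppose the difference $\Delta_j$ of any two trajectories starting in $\mathcal E$ satisfies $|\Delta_m|\le1$ and
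$$\Delta_{j+1}=(J_j+Z_j)\Delta_j\qquad(j<m),$$
where:

- $\|Z_j\|\le\gamma/4$, and $J_j$ commutes with $\Pi_+$;
- for some $m_j\ge1$, we have $|J_ju|\ge(m_j+\gamma)|u|$ on $\operatorname{ran}\Pi_+$ and $|J_ju|\le m_j|u|$ on $\ker\Pi_+$.

Then $\mathbb P(x_0\in\mathcal E)=O(\sigma^2)$.

*Proof.* If $|\Pi_+\Delta_j|\ge|(I-\Pi_+)\Delta_j|$, then $|Z_j\Delta_j|\le\frac\gamma2|\Pi_+\Delta_j|$, and so
$$|\Pi_+\Delta_{j+1}|\ge(m_j+\gamma/2)|\Pi_+\Delta_j|\ge|(I-\Pi_+)\Delta_{j+1}|.$$
Thus $\Delta_0\in\operatorname{ran}\Pi_+$ implies $|\Delta_0|\le(1+\gamma/2)^{-m}\le\sigma^3$. Every line parallel to a fixed vector of $\operatorname{ran}\Pi_+$ therefore meets $\mathcal E$ in a set of diameter at most $\sigma^3$. Apply Fubini's theorem. ∎

## Appendix B: Analysis for Large $\alpha/\eta$ (Proof of Theorem 4.2)

Take $\mu=\lambda_M$ and $\ell=\rho\sqrt{\alpha\eta}$. Replace $\delta$ by $C_0\delta$, where the constant $C_0\ge1$ is chosen in Step 3 of Phase II. The constants introduced before that choice do not depend on $C_0$. We will use
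$$\frac{\eta\rho}\ell=\varepsilon,\qquad\frac{\alpha\eta\rho^2}{\ell^2}=1,\qquad\frac\ell\rho\le\varepsilon,\qquad\eta\le\varepsilon^2,\qquad\rho\ll\varepsilon\le\delta^3.$$
All estimates are proved by induction on $t$, up to the first exit from the neighborhood of $K$. The bounds on $p$ in Phase I and Step 4 show that there is no such exit.

### B.1 Phase I: Approaching the Manifold

Fix a small constant $\theta_0$, then a much smaller constant $r_0$, and a large constant $s_0\ge4\sup s^*$.

By regularity, gradient flow reaches a point near $K$ with $\theta<\theta_0/2$ and $0<y<r_0/2$ in finite time. Near this compact piece of the flow, $\nabla L$ is bounded away from zero, so $\Psi(x)=x-\eta\nabla L(x)+O(\eta\rho)$. By Gronwall's inequality, at some step $t_0=O(1/\eta)$ we have $\theta\le\theta_0$, $c\le y\le r_0$, and $p=X(0)+O(\eta+\rho)$.

Let $t_1$ be the first later step with $y<s_0\ell$. Suppose that $s_0\ell\le y\le2r_0$ and $\theta\le\theta_0$. Then $a=O(\varepsilon)$ and $b\le\varepsilon/s_0+\mu/s_0^2$, so $a+b$ is small.

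On $\operatorname{ran}\Pi$ we have $A\succeq(\mu+c)I$, $F_j\succeq I$ and $G\succeq c(1-\beta)^kI$. Also, $1-\beta\ge c$ when $y\le\rho$, and $b\le a$ when $y\ge\rho$. Hence
$$aAF_{k+1}+bA^2G\succeq\big(a\mu+c(a+b)\big)I\quad\text{on }\operatorname{ran}\Pi.$$
Dividing (10) by (9) gives
$$\theta'\le(1-c(a+b))\theta+C(a+b)(r+\rho),\tag{11}$$
which preserves $\theta\le\theta_0$.

The error term satisfies
$$(a+b)(r+\rho)=a(1+\alpha\rho/y)(r+\rho)\le Ca(r_0+\rho/\varepsilon),$$
and so it is an arbitrarily small multiple of $a$. By (9),
$$|\ln(y'/y)+a\mu|\le a\mu/4+C(a+b)\theta^2.$$
Squaring (11) bounds the last term, and we obtain
$$|\ln(y'/y)+a\mu|\le a\mu/2+C'(\theta^2-\theta'^2).$$
Here $C'$ does not depend on $\theta_0$, which we choose so that $C'\theta_0^2\le\ln2$. Summing over $t\le j<\bar t$, where $t_0\le t<\bar t\le t_1$, gives
$$\tfrac12\sum a_j\mu_j-\ln2\;\le\;\ln(y_t/y_{\bar t})\;\le\;\tfrac32\sum a_j\mu_j+\ln2.\tag{12}$$

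The left inequality preserves $y\le2r_0$ and gives $\sum a_jy_j=O(1)$. Since $a\ge\eta$, it also gives $t_1=O(\eta^{-1}\ln\frac1{\eta\rho})$. By Lemma A.2 and the identities $ya=\eta(y+\rho\mu)$ and $yb=a\alpha\rho$,
$$|p'-p|\le C\big(\eta\rho(r+\rho)+y^2(a+b)^2\big)\le C(\eta+\rho)\,ay.$$
Thus $p=X(0)+O(\eta+\rho)$ up to step $t_1$.

Now consider the steps from the last time that $y\ge8s_0\ell$ until $t_1$. On these steps $y\le16s_0\ell$, so $b\ge ca/\varepsilon$ and $r=O(\ell)$. The right inequality in (12) gives $\sum a_j\ge c$, and hence $\sum b_j\ge c/\varepsilon$. By (11), at step $t_1$,
$$\theta\le e^{-c/\varepsilon}+C\rho\le\varepsilon,\qquad s_0\ell/2\le y<s_0\ell.\tag{13}$$

### B.2 Phase II: Staying at the Edge of Stability

Put $s=y/\ell$ and $d=s-s^*(p)$. The matrix $B$ in (8) is positive semidefinite, is positive definite on $\operatorname{ran}\Pi$, and has norm $2(s^*)^2$.

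Suppose $d\ge-\delta$, $s\le s_0$ and $\theta^2\le\delta$. Then
$$a=\varepsilon\mu/s+O(\varepsilon^2),\qquad b=\mu/s^2+O(\varepsilon),\qquad\beta=O(\varepsilon),\qquad bA^2G=B/s^2+O(\varepsilon).$$
The Lipschitz function $s^*$ changes by $O(\ell)$ in one step. On $\operatorname{ran}\Pi$, the eigenvalues of $I-B/s^2$ lie in $[1-2(s^*/s)^2,\,1-c]$. So (9) and (10) give
$$c_1\theta^2-C_1\varepsilon\le d'-d\le C_1\theta^2-c_1\varepsilon,\tag{14}$$
$$\theta'\le(1-c_2d+C_2\delta)\theta+C_2\rho,\tag{15}$$
with $C_1\ge c_1$. Let $u=d-\Lambda\delta$, where $\Lambda$ is a large constant.

**Step 1: Reaching the edge.** While $u\ge0$, (15) gives $\theta'\le(1-\delta)\theta+C_2\rho$. Together with (13), this gives $\theta=O(\varepsilon/\delta)$, and so $\theta^2=O(\varepsilon\delta)$. By (14), $d$ decreases at each step by an amount between $c_1\varepsilon/2$ and $C_1\varepsilon$. At some step $t_2=t_1+O(1/\varepsilon)$ we therefore have $-C_1\varepsilon\le u<0$ and $\theta^2=O(\varepsilon\delta)$.

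**Step 2: The oscillation stays small as long as $d\ge-\delta$.** Define
$$W=(C_1/c_2)\theta^2+u^2.$$
Suppose $\theta^2\le\delta$ and $d^2\le\delta$. Square (15), and use $\rho\theta\le\delta\theta^2+\rho^2/\delta\le\delta\theta^2+\delta\varepsilon$. This gives
$$\theta'^2\le(1-2c_2d+C\delta)\theta^2+C\delta\varepsilon.$$
Also $(d'-d)^2\le C\delta(\theta^2+\varepsilon)$. Hence, with $C$ independent of $\Lambda$,
$$W'-W\le(-2C_1d+C\delta)\theta^2+2u(d'-d)+C\delta\varepsilon.$$

If $u\ge0$, use the upper bound in (14). The coefficient of $\theta^2$ becomes at most $(C-2C_1\Lambda)\delta$. If $u<0$, use the lower bound in (14), together with $d\ge-\delta$ and $|u|\le(\Lambda+1)\delta$. The coefficient becomes at most $(C+2C_1-2c_1\Lambda)\delta$. For large $\Lambda$, both cases give
$$W'-W\le-\delta\theta^2-2c_1\varepsilon\max(u,0)+C_3\delta\varepsilon.$$

The right side is positive only if $\theta^2=O(\varepsilon)$ and $|u|=O(\delta)$, and it never exceeds $C_3\delta\varepsilon$. Since $W(t_2)\le\delta^2$, we get $W=O(\delta^2)$. Thus, from step $t_2$ until $d$ first falls below $-\delta$,
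$$\theta=O(\delta),\qquad|d|=O(\delta).\tag{16}$$
These bounds also preserve the assumptions $\theta^2,d^2\le\delta$ and $s\le s_0$.

**Step 3: With high probability, $d$ never falls below $-\delta$.** For a small constant $c_3$, let
$$\mathcal N=\{x\text{ near }K:\ -\delta\le d\le-\delta/2,\ \theta\le c_3\delta\}.$$
Let $m$ be as in Lemma A.4, with $\gamma=c_4\delta$ for a constant $c_4$ fixed below. We claim that for each $t\ge1$,
$$\mathbb P\big(x(t),\dots,x(t+m)\in\mathcal N\big)=O(\sigma^2).\tag{17}$$

Condition on all the noise except $\xi_{t-1}$, and let $\mathcal E$ be the set of values of $x(t)$ for which the event occurs. If $\mathcal E$ is nonempty, fix $p_0\in\Phi(\mathcal E)$, and evaluate $A,B,e,s^*$ at $p_0$. By Lemma A.2, $\Phi$ moves by $O(\eta\rho^2)$ per step in $\mathcal N$. Since $m\varepsilon=O(\delta^2)$, every trajectory from $\mathcal E$ has $\Phi=p_0+O(\rho\ell)$ throughout the window.

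These trajectories start within $2\sigma$ of each other, and by (9) their $e$-components keep the same sign. So every point $p_0+\ell\zeta$ on the segment joining two of them at equal times satisfies
$$|\zeta|=O(1),\qquad A\zeta=\tilde se+O(c_3\delta+\rho),\qquad\tilde s\in[s^*-\delta,\,s^*-\delta/2].$$
The function $R$ depends only on $A\zeta$. By Lemma A.1, the average of $\partial\Psi$ along the segment is
$$I-qB+O(c_3\delta+\varepsilon)\qquad\text{for some }q\ge(s^*-\delta/2)^{-2}.$$

The interval $(2(s^*-\delta/2)^2,\,2(s^*)^2)$ contains a subinterval $(\lambda_-,\lambda_+)$ of length at least $c\delta/D$ with no eigenvalue of $B$. Let $\Pi_+$ project onto the eigenvalues that are at least $\lambda_+$. On $\operatorname{ran}\Pi_+$, the matrix $I-qB$ expands by at least $q\lambda_+-1$. On $\ker\Pi_+$, its norm is at most $q\lambda_--1$, because $q\lambda_-\ge2$. These two numbers differ by at least $c_4\delta$, for a constant $c_4$ independent of $c_3$. Choose $c_3$ so that the error term is at most $\gamma/4$. Lemma A.4 now proves (17).

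There are at most $T/(\eta\rho^2)\le T/\sigma$ starting times. So with probability $1-O(\sigma)$, no such window occurs.

Suppose nevertheless that $d$ falls below $-\delta$, and consider the first time it does. By (14), this time is immediately preceded by $n\ge\delta/(3C_1\varepsilon)$ consecutive steps with $-\delta\le d\le-\delta/2$. The net change of $d$ over these steps is negative, so (14) gives $c_1\sum\theta^2\le C_1\varepsilon n$. At most $C\varepsilon n/\delta^2$ of these steps have $\theta>c_3\delta$. Hence there is a run of consecutive iterates in $\mathcal N$ of length at least
$$c\delta^2/\varepsilon=cC_0^3\ln(1/\sigma)/\delta.$$
For large $C_0$ this exceeds $m+1$, which is a contradiction.

**Step 4: Tracking the Riemannian gradient flow.** For $t\ge t_1$ we now have $\theta=O(\delta)$ and $r=O(\ell)$. By Lemma A.3, $n_j=e+O(\delta)$ and $|x'-x|=O(\ell\delta)$. Lemma A.2 becomes
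$$p'-p=-\tfrac12\eta\rho^2\big(P_p\nabla\lambda_M(p)+O(\delta)\big).$$
Phase I uses slow time $\eta\rho^2t_1=O(\rho^2\ln(1/\sigma))=O(\delta)$. Gronwall's inequality gives $p(t)=X(\eta\rho^2t)+O(\delta)$. This keeps the iterate near $K$ and proves part 1.

Parts 2 and 3 follow from (16). For part 4, $\alpha=1$ gives $\partial\Psi=I-\eta\nabla^2L^{(k)}_\rho$. By Lemma A.1,
$$\eta\nabla^2L^{(k)}_\rho=B/(s^*)^2+O(\delta),$$
and the largest eigenvalue of $B/(s^*)^2$ is $2$. ∎

## Appendix C: Analysis for Bounded $\alpha/\eta$

Here $\ell=\eta\rho$. Whenever $|\zeta|$ and $1/|A\zeta|$ are bounded, Lemmas A.1 and A.2 give
$$\frac{\Psi(x)-p}{\eta\rho}=\zeta-AN_k(\zeta)-\kappa\nabla R(\zeta)+O(\eta+\rho),\tag{18}$$
$$p'-p=-\tfrac12\eta\rho^2\big(P_p\nabla^3L(p)[n_k,n_k]+O(\eta+\rho)\big).\tag{19}$$

### C.1 Proof of Theorem 5.1

For $2\le i\le M$, put $q_i=\lambda_i/\lambda_1\in(0,1)$ and
$$\chi_i=1-2q_i^{k+1}+\frac{4\kappa}{\lambda_1}q_i^{2k}(1-q_i).$$
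We always have $\chi_i>-1$. By (4), $\max_i\chi_i-1$ has the same sign as $\kappa-\kappa^*$.

*Part 1.* Apply Lemma A.3 with $\mu=\lambda_1$. Put $s=y/(\eta\rho)$ and $d=s-\lambda_1^2/(2-\eta\lambda_1)$, and suppose $|d|$ and $\theta$ are small. Then $a=\eta+\lambda_1/s$, $b=a\kappa/s$ and $\beta=O(\eta)$.

The right side of (9) is near $-1$, and it gives $s'=\lambda_1^2-(1-\eta\lambda_1)s+O(\theta^2+\rho)$. On $\operatorname{ran}\Pi$, the matrix in (10) has eigenvalues $\chi_i+O(|d|+\eta)$. Therefore
$$|d'|\le(1-\eta\lambda_1)|d|+C(\theta^2+\rho),\qquad\theta'\le(1-c')\theta+C\rho.$$
By induction,
$$\theta(t)\le(1-c')^t\theta(0)+C\rho,\qquad|d(t)|\le|d(0)|+C\theta(0)^2+C\rho/\eta,$$
so both quantities stay small. Now (19) reads
$$p'-p=-\tfrac12\eta\rho^2\big(P_p\nabla\lambda_1+O(\theta+\eta)\big),$$
and Gronwall's inequality proves the claim.

*Part 2.* At $\zeta=\pm\lambda_1v_1/2$, the leading map in (18) sends $\zeta$ to $-\zeta$. By (8) and the formula $\partial N_k=(I-N_kN_k^\top)A^k/|A^k\zeta|$, its Jacobian at both points is the same symmetric matrix $J$. This matrix has eigenvalue $\chi_i$ on $v_i$ for $i\ge2$, and eigenvalue $1$ on $v_1$ and on $\ker A$.

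Its top eigenvalue exceeds $1$. Let $\Pi_+$ project onto the top eigenspace. Let $\gamma\le1$ be a positive lower bound on the gap to the next eigenvalue, and take $m$ from Lemma A.4.

Suppose $\operatorname{err}(x(t))\le c$ for all $0\le t\le m+1$. By (19), $\Phi$ moves by $O(m\eta\rho^2)$ in total, which is a small multiple of $c\eta\rho$. So $(x(t)-p)/(\eta\rho)$ stays within $2c$ of $\pm\lambda_1(p)v_1(p)/2$. The signs alternate and are determined by $x(0)$. Along the segment joining two such trajectories, $\partial\Psi=J+O(c+\eta+\rho)$. Condition on all the noise except $\xi_0$. For small $c$, Lemma A.4 bounds the probability of this event by $O(\sigma^2)$. ∎

### C.2 Proof of Theorem 5.2

Put $u=A\zeta$ and $g=\lambda_1-\lambda_M$. By (18) and (19), $u'=\mathcal T_p(u)+O(\eta+\rho)$, where in the eigenbasis
$$\mathcal T_p(u)_i=\Big(1-\frac{\kappa\lambda_i^2(\lambda_i-\psi)}{|u|^2}\Big)u_i,\qquad\psi=\frac{u^\top Au}{|u|^2}-\frac{|u|}\kappa.$$
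At $u_\pm$ we have $\psi=\lambda_M$ and $|u|^2=\kappa\lambda_1^2g/2$. The $i$th multiplier is then
$$1-\frac{2\lambda_i^2(\lambda_i-\lambda_M)}{\lambda_1^2g}.$$
This equals $-1$ for $i=1$, equals $1$ for $i=M$, and lies in $(-1,1)$ otherwise. So $\mathcal T_p$ exchanges $u_+$ and $u_-$. In the linearization, the middle coordinates decouple and contract.

In the remaining coordinates $(l_1,l_M)=(\ln|u_1|,\ln|u_M|)$, we have at the cycle
$$\mathrm d\ln|u|=\omega\,\mathrm dl_1+(1-\omega)\,\mathrm dl_M,\qquad\mathrm d\psi=\omega g\big((2-3\omega)\,\mathrm dl_1-3(1-\omega)\,\mathrm dl_M\big).$$
The linearized map is $\mathrm dl_1'=\mathrm dl_1-4\,\mathrm d\ln|u|-2\,\mathrm d\psi/g$ and $\mathrm dl_M'=\mathrm dl_M+2\nu\,\mathrm d\psi/g$. Its matrix is
$$J=\begin{pmatrix}1-8\omega+6\omega^2&-2(1-\omega)(2-3\omega)\\2\nu\omega(2-3\omega)&1-6\nu\omega(1-\omega)\end{pmatrix}.$$
Direct calculation gives
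$$1-\operatorname{tr}J+\det J=16\nu\omega(1-\omega),$$
$$1+\operatorname{tr}J+\det J=4(1-\omega)\big(1-(3-\nu)\omega\big),$$
$$1-\det J=2\omega\big(4-3\omega-5\nu(1-\omega)\big).$$
All three are positive under (5), so both eigenvalues of $J$ lie inside the unit circle.

Choose $v_1$ and $v_M$ continuously along the trajectory. Let $D_t$ be the distance from $u(t)$ to $u_+$ at even times and to $u_-$ at odd times. We measure it with the Euclidean norm on the middle coordinates and the quadratic form $\sum_{n\ge0}|J^n\cdot|^2$ on $(l_1,l_M)$. The linearization contracts this norm uniformly.

The norm and the cycle are Lipschitz in $p$, and $p$ moves by $O(\eta\rho^2)$ per step. So for small $D_t$,
$$D_{t+1}\le(1-c')D_t+C(\eta+\rho).$$
Consequently,
$$n_1=(-1)^t\sqrt\omega\,v_1+\sqrt{1-\omega}\,v_M+O\big((1-c')^t+\eta+\rho\big).$$
Insert this in (19). The cross term $2(-1)^t\sqrt{\omega(1-\omega)}\,P_p\nabla^3L[v_1,v_M]$ cancels over two consecutive steps, up to $O(\eta\rho^2)$. What remains is the vector field (6). Gronwall's inequality, applied to pairs of steps, completes the proof. ∎

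## Appendix D: Other Omitted Proofs

**Proof of Lemma 4.1.** Let $x\in U\setminus\Gamma$, and suppose $\lambda_M$ is simple at $p=\Phi(x)$. The vector $g(t)=\nabla L(\phi(x,t))$ satisfies $\dot g=-(A+o(1))g$, and its component in $\ker A$ is $O(|g|^2)$. Put $y=\langle g,v_M\rangle$, let $z$ be the component of $g$ along $v_1,\dots,v_{M-1}$, and put $\theta=|z|/|y|$. Whenever $\theta\le2$,
$$\tfrac{\mathrm d}{\mathrm dt}\theta^2\le-2(\lambda_{M-1}-\lambda_M)\theta^2+o(1).$$
If $\theta\le1$ at arbitrarily late times, then $\theta\to0$ and $x$ is regular. Otherwise $|g|=O(|z|)$ eventually, so $\frac{\mathrm d}{\mathrm dt}|z|^2\le-(2\lambda_{M-1}-o(1))|z|^2$. In that case $|\phi(x,t)-p|=O(e^{-\lambda t})$ for $\lambda=(\lambda_{M-1}+\lambda_M)/2$.

We now use the strong stable manifold theorem (Shub, 1987, Chapter 5). Suppose $\lambda>0$ and no eigenvalue of the linearization at a zero of a $C^1$ vector field has real part $-\lambda$. Then the points that converge to that zero at rate $O(e^{-\lambda t})$ form an immersed $C^1$ submanifold, whose dimension is the number of eigenvalues with real part below $-\lambda$. Here that number is $M-1$.

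The map $\Phi:U\to\Gamma$ is a submersion. Indeed, $\Phi=\Phi\circ\phi(\cdot,t)$, and $\partial\Phi$ has rank $D-M$ near $\Gamma$. Its fibers therefore have dimension $M$, so the irregular points are null in each fiber over a point where $\lambda_M$ is simple. They form a Borel set, and Fubini's theorem in local coordinates proves the lemma. ∎

**Proof of Corollary 4.3.** The map $(W_1,W_2)\mapsto W_2W_1$ is a submersion along $\Gamma$, so Assumption 3.1 holds with $M=d^2$. The nonzero Hessian eigenvalues are those of $Z\mapsto W_2W_2^\top Z+ZW_1^\top W_1$. On $\Gamma$ they are $s_i^2+s_j^{-2}$, where $s_1\ge\dots\ge s_d$ are the singular values of $W_1$.

Since $\Phi$ is a submersion, these singular values are distinct at $\Phi(x(0))$ for almost every $x(0)$. Then
$$\lambda_1=s_1^2+s_d^{-2},\qquad\lambda_M=s_d^2+s_1^{-2},$$
and $\lambda_M$ is simple. By Lemma 4.1, almost every such $x(0)$ is regular.

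In the coordinate $W=W_1$, the induced metric on $\Gamma$ is $\|\mathrm dW\|_F^2+\|W^{-1}\mathrm dW\,W^{-1}\|_F^2$. It is invariant under left and right orthogonal multiplication, so we may take $W$ diagonal. There the metric equals $\sum_{ij}(1+s_i^{-2}s_j^{-2})\,\mathrm dW_{ij}^2$. The flow (3) keeps $W$ diagonal and fixes the middle singular values, while
$$\dot s_1=\frac{s_1^{-3}}{1+s_1^{-4}},\qquad\dot s_d=-\frac{s_d}{1+s_d^{-4}}.$$
Both $s_1$ and $1/s_d$ therefore solve $\dot z=z/(1+z^4)$, so that $z^4/4+\ln z=\tau+\text{const}$. They increase for all time, which keeps $\lambda_M$ simple, and $z^2\sim2\sqrt\tau$. Substituting in the formulas for $\lambda_1$ and $\lambda_M$ gives the result. ∎
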